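# Decentralized Learning of Channel Access in Poisson Control Networks Attains the Minimax Regret Exponent When the Path-Loss Exponent Is at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a large Poisson network of wireless control loops can learn the channel access schedule that maximizes the expected number of block controllable loops. The links experience Rayleigh fading, positive noise, path loss with exponent $\alpha>2$, and unknown bounded shadowing. Each controller fixes its access pattern at the start of a block. For worst-case shadowing in any nontrivial range, we prove that the optimal regret per link over $K$ blocks is $K^{\alpha/(2\alpha-2)+o(1)}$ for a central learner that sees all positions and acknowledgments. For $\alpha\ge3$, the same exponent is attained without a coordinator, carrier sensing, or a control channel. Each controller needs its own position and acknowledgments, a common clock, the horizon and model constants, and unrestricted local computation. For $2<\alpha<3$, our decentralized protocol attains the larger exponent $(6-\alpha)/4$. The results hold for both restless and rested systems.

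## I. Introduction

Industrial automation and vehicular systems place many control loops on one wireless channel. Whether a loop receives its inputs in time depends on which other controllers transmit, and on propagation conditions that are rarely known before deployment. Channel access must therefore be learned during operation. This is difficult because interference has unlimited range, while a controller observes only whether its own packets arrive.

Ghatak, Joseph, and Quan [1] modeled such networks by a Poisson point process (PPP) and introduced *block controllability* as the performance measure. They used Thompson sampling at a central node to select one ALOHA parameter for the whole network. They left two questions open: the regret across network realizations, and decentralized selection of the access parameter. Later work studies information age in this setting [2], and link-specific ALOHA parameters have been derived from known local geometry [3].

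Two lines of learning research are related. The first concerns centralized bandits with interference. Regret bounds against the best joint action are available when interference follows a graph, at a cost exponential in the neighborhood size [4], [5], and for sparse linear spillovers [6]. For interference that decays with distance, [7] competes with the best action common to all units, and [8] treats estimation. The second line concerns multi-player bandits, where finitely many players coordinate through their rewards or signal by deliberate collisions [9]–[11]. Regret matching has also been applied to spatial reuse in Wi-Fi [12]. To our knowledge, no earlier result gives the optimal regret against the best joint schedule under power-law interference, even for a central learner.

We address the two questions of [1] against this stronger benchmark, in networks whose size tends to infinity. Our contributions are as follows.

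- *Fundamental limit:* With positive noise and worst-case shadowing in any nontrivial range, every learner has regret $\Omega(K^{\alpha/(2\alpha-2)})$ per link. A learner restricted to a common ALOHA parameter has linear regret.
- *Statistical analysis:* We show that a link's controllability probability has a rapidly decaying product expansion. This yields a central learner that attains the optimal exponent for every $\alpha>2$.
- *Communication-learning co-design:* For $\alpha\ge3$, synchronized controllers that know their own positions attain the same exponent from private acknowledgments. All coordination is carried by interference, and its full cost is included in the regret. Local computation is not restricted. For $2<\alpha<3$, we obtain the exponent $(6-\alpha)/4$.

Overall, distant interferers set the price of learning, and for $\alpha\ge3$ decentralization does not increase its exponent. At $\alpha=4$, the optimal regret is $K^{2/3+o(1)}$ with or without a coordinator.

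## II. Networked Control System Model

The controllers $x_i$ form a PPP of intensity $\lambda>0$ in $[0,W]^2$. The actuator $y_i$ lies at distance $r_0$ from $x_i$, in an independent uniform direction. We call each pair a *link* and write $\Phi$ for the collection of all positions.

### A. Controller-Controlled System Model

Time is divided into blocks of $T$ slots. A plant needs $v$ control inputs to reach its target, where $1\le v\le T$. We use the two notions of [1].

**Definition 1.** A *restless* system is block controllable in a block if $v$ consecutive transmissions succeed in that block. A *rested* system is block controllable if at least $v$ transmissions succeed.

Fix either notion. Let $G(p_1,\dots,p_T)$ be the probability of block controllability when the slots succeed independently with probabilities $p_1,\dots,p_T$. The function $G$ is multilinear, nondecreasing, and 1-Lipschitz in each argument.

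### B. Channel Model and Transmission Success

The power received at $y_i$ from $x_j$ is $g_{ij}|x_j-y_i|^{-\alpha}$ times a unit exponential fading variable, where $\alpha>2$. Fading is independent across pairs and slots. The shadowing coefficients $g_{ij}\in[1/\kappa,\kappa]$ are static and unknown; $\kappa=1$ gives the channel of [1]. The normalized noise power is $N_0>0$. A transmission succeeds, and is acknowledged, if its signal to interference plus noise ratio exceeds $\gamma>0$.

A *pattern* $X_i\subseteq\{1,\dots,T\}$ is the set of slots in which link $i$ transmits. A *schedule* is a family $X=(X_i)$. Given $X$, successes are independent across links and slots, with probabilities

$$
p_{i\tau}(X)=\mathbf 1\{\tau\in X_i\}\,\sigma_i\prod_{j\ne i:\ \tau\in X_j}(1-a_{ij}),\tag{1}
$$

where

$$
\sigma_i=e^{-\gamma N_0r_0^\alpha/g_{ii}},\qquad 1-a_{ij}=\Big(1+\frac{\gamma g_{ij}r_0^\alpha}{g_{ii}|x_j-y_i|^\alpha}\Big)^{-1}.
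$$

The reward of link $i$ is $f_i(X)=G(p_{i1}(X),\dots,p_{iT}(X))$. We set $U(X)=\sum_if_i(X)$ and $U^*=\max_XU(X)$.

### C. Channel Access Policies and Regret

A policy selects the schedule $X(k)$ at the start of block $k$. It may depend on $K,T,v,\alpha,\gamma,r_0,N_0$, and $\kappa$.

**Definition 2.** A *centralized* policy knows $\Phi$ and all past acknowledgments. In a *decentralized* policy, all controllers run the same rule. Its only inputs are the controller's own position, the block index, its own past acknowledgments, and private randomness. It does not know $\lambda$ or $W$.

The regret per link is

$$
\mathcal R(K)=\limsup_{W\to\infty}\frac1{\lambda W^2}\,\mathbb E_\Phi\Big[\sup_g\ \mathbb E\sum_{k=1}^K\big(U^*-U(X(k))\big)\Big].\tag{2}
$$

Block and classical ALOHA, even with link-specific parameters, are mixtures of schedules. Their mean reward is therefore at most $U^*$.

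## III. Statistical Analysis of Controllability

This section shows that a moderate number of measurements predicts a link's reward well enough for learning.

Fix a sufficiently small $\delta>0$, let $K$ be large, and put

$$
H=\lceil K^\delta\rceil,\qquad 1/\rho=\alpha/2-\delta .
$$

Then $2<\alpha\rho\le5/2$ and $\alpha(1-\rho)\ge(\alpha-2)/2$. We write $A\lesssim B$ if $A\le CH^{C'}B$, where $C'$ depends only on $\alpha$, and $C$ depends on $\delta$, $\lambda$, and the model constants. Exponents written $O(1)$ depend only on $\alpha$.

### A. Expansion of the Controllability Probability

Round the controller coordinates down to integers, and let $r_{ij}$ be the distance between rounded positions. Choose a constant $A_0$ such that

$$
b_{ij}:=A_0(1+r_{ij})^{-\alpha}\ge Ta_{ij}
$$

for every admissible shadowing. If $X_i=X_i'$, then (1) gives

$$
|f_i(X)-f_i(X')|\le\sum_{j:\,X_j\ne X'_j}Ta_{ij}\le\sum_{j:\,X_j\ne X'_j}b_{ij}.\tag{3}
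$$

Call link $i$ *light* if $\Lambda_i:=\prod_{j\ne i}(1+2^Tb_{ij}^\rho)\le H$. A light link has $\sum_jb_{ij}^\rho\le H$. Hence, for $0\le r\le K^{O(1)}$,

$$
\#\{j:r_{ij}\le r\}\le CH(1+r)^{\alpha\rho}\lesssim(1+r)^2,\tag{4}
$$

$$
\sum_{j\ne i:\,r_{ij}\ge r}b_{ij}\le CH(1+r)^{-\alpha(1-\rho)}\lesssim(1+r)^{2-\alpha}.\tag{5}
$$

Let $\mathcal N_i$ be a set of links containing $i$. An index $\nu=(V,x)$ consists of a set $V$ with $i\in V\subseteq\mathcal N_i$ and a choice $x$ of patterns on $V$. Define

$$
\varphi_\nu(X)=\mathbf 1\{X_V=x\},\qquad c_\nu=3^T\prod_{j\in V\setminus\{i\}}b_{ij}.
$$

Number the indices in decreasing order of $c_\nu$, and put $t(k)=\sum_{\nu>k}c_\nu$.

**Proposition 1.** *Let the links outside $\mathcal N_i$ use patterns drawn from any fixed joint law. As a function of the patterns on $\mathcal N_i$, the mean reward of link $i$ equals $\sum_\nu\theta_\nu\varphi_\nu$ with $|\theta_\nu|\le c_\nu$. If $i$ is light, then $t(k)\lesssim(1+k)^{1-\alpha/2}$ for $0\le k\le K^{O(1)}$.*

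*Proof:* See Appendix A. ∎

Summability of product coefficients is used in a similar way for parametric differential equations [13].

### B. Predicting an Untried Schedule

Let $\varepsilon<1$ be a power of two. Take integers $d\ge\varepsilon^{-2/(\alpha-2)}$ and $J$ with $\max\{d,1/\varepsilon\}\le J\le K^{O(1)}$, and set $\mu=J\varepsilon/d$.

We predict the reward at $X$ by a weighted sum of measurements at schedules $X^1,\dots,X^J$. For $w\in\mathbb R^u$, define a bias bound and an uncertainty by

$$
B_i(X,w)=\sum_\nu c_\nu\Big|\varphi_\nu(X)-\sum_{l\le u}w_l\varphi_\nu(X^l)\Big|,\qquad
\psi_{i,u}(X)=\min_{w\in\mathbb R^u}\big[B_i(X,w)+\mu\|w\|^2\big].
$$

The uncertainty is nonincreasing in $u$.

**Proposition 2.** *For a light link $i$ and any schedules $X^1,\dots,X^J$,*

$$
\sum_{u=1}^J\psi_{i,u-1}(X^u)\lesssim J\varepsilon.\tag{6}
$$

*Moreover, there are an orthogonal projector $\Pi_i$ on $\mathbb R^J$ of rank at most $2d$, and vectors $w_i(X)$ in its range, such that for all $X$,*

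$$
B_i(X,w_i(X))+2\mu\|w_i(X)\|^2\le3\psi_{i,J}(X)+\Gamma^2\varepsilon,\qquad\Gamma\lesssim1.\tag{7}
$$

*Both $\Pi_i$ and $w_i(X)$ are determined by the rounded positions and the patterns of the links in $\mathcal N_i$.*

*Proof:* See Appendix B. ∎

The proof adapts the determinant argument for linear bandits [14]. The projector allows a link to report $2d$ numbers in place of $J$.

## IV. Communication-Learning Co-design

We first specify what the controllers compute, and then how they exchange the necessary data.

### A. Schedule Design and Measurement

Divide the plane into $H\times H$ *tiles*. The protocol runs in epochs $s=1,2,\dots$ with accuracy $\varepsilon=2^{-s}$. Let $d$ and $L$ be the smallest powers of two satisfying

$$
d\ge\varepsilon^{-2/(\alpha-2)},\qquad L\ge\varepsilon^{-\max\{1,1/(\alpha-2)\}},
$$

and set

$$
J=\max\{d,L\},\qquad D=\min\{d,L\},\qquad n=dL^2,\qquad m=n/J.\tag{8}
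$$

A *cell* is a dyadic square of $L\times L$ tiles, so the cells of successive epochs are nested. The set $\mathcal N_i$ consists of the links in the cell of $i$ whose tiles are within $\ell_\infty$-distance $D$ of the tile of $i$.

Each epoch produces a predictor $\hat f_i$ for every link. In a cell $Q$, let $\tilde U$ be the sum of the previous epoch's predictors, with $\tilde U=0$ in the first epoch. Put $\Psi_u=\sum_{i\in Q}\psi_{i,u}$. The cell selects

$$
X^0=\arg\max_X\tilde U(X),\qquad X^u=\arg\max_X\big[\tilde U(X)+24\Psi_{u-1}(X)\big],\quad1\le u\le J.\tag{9}
$$

Ties are broken lexicographically, using one fixed order of the links. The analysis of this rule uses the idea from [15] that a poor action needs only a coarse estimate.

For measurement, the cells receive four colors according to the parities of their coordinates. The colors take turns of $n$ blocks each. Outside its turn, a cell plays $X^0$. During its turn, it makes $m$ sweeps through $X^1,\dots,X^J$ in cyclic order.

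The starting points of the sweeps are uniform and pairwise independent. To generate them, the cell draws a *seed* $(z_0,z_1)$ uniformly from $\mathbb F_n^2$. It uses $\log_2J$ fixed binary coordinates of $z_0+rz_1$, for $m$ distinct field elements $r$.

Let $Y_{iu}$ be the fraction of the $m$ plays of $X^u$ in which link $i$ is block controllable. The link's *record* lists the coordinates of $\Pi_iY_i$ in an orthonormal basis of the range of $\Pi_i$, chosen by a fixed rule. Each coordinate is rounded to one *word* of $H$ bits. If $\tilde Y_i$ is the vector described by the record, the new predictor is

$$
\hat f_i(X)=\langle w_i(X),\tilde Y_i\rangle.\tag{10}
$$

### B. Signaling Through Acknowledgments

A controller cannot hear other controllers, but it can notice a drop in its own success rate. Following the use of collisions as messages in [10], we build a local beeping channel in the sense of [16].

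**Proposition 3.** *There is a decentralized signaling step of $\lesssim1$ blocks with the following property. Let any set of tiles, agreed in advance, be active, and let any links in those tiles choose to beep. Every link in an active tile or its four neighbors learns whether a link of that tile beeped. The error probability at a light link is at most $e^{-H}$. Only links within distance $\lesssim1$ of an active tile take part, and all others may play arbitrary patterns.*

*Proof:* See Appendix C. ∎

The links of each tile first obtain *ranks*. Each draws an $H$-bit identifier, and the largest unranked identifier is found bit by bit: a candidate beeps on a one, and withdraws if it has a zero and hears a beep. This is repeated $H^4$ times. By (4), that suffices for a tile of light links. The link of rank one relays messages for its tile. Links are ordered by tile and then by rank.

### C. Distributing the Schedules

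Sending all $J$ schedules from one node to every link is too expensive when $\alpha>4$. We send only boundary values and let smaller squares recompute their interiors, as in nested dissection [17].

Split a cell into dyadic squares of sides $D,2D,\dots,L$ tiles. The *head* of a square is the relay of its lower-left tile. Its *halo* consists of the other tiles of the cell within $\ell_\infty$-distance $2D$ of the square. A link's *file* contains its rounded position and earlier records. Its *list* contains its own patterns in $X^0,\dots,X^J$, for the current and all earlier epochs.

**Algorithm 1: Decentralized Learning of Channel Access**

1. Rank the links in every tile.
2. For $s=1,2,\dots$, perform lines 3–8.
3. Send each file to the head of its smallest square, and then up through the larger squares.
4. The cell head computes (9). Each head sends every child the files and lists of the child's halo. The child computes the lists in its own square.
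5. The heads of the smallest squares give each link its list.
6. The cell head draws the seed and sends it down the same routes.
7. Perform the $4n$ measurement blocks.
8. Each link sends $Y_i$ to the head of its smallest square, which returns its record.

During communication, a link that is not taking part in a signaling step plays its pattern in the previous epoch's $X^0$. In the first epoch, it stays silent. Messages are padded to fixed lengths and every tile is allotted $H^4$ ranks. Thus, the timetable of active tiles is known in advance and is the same in every cell.

**Proposition 4.** *Suppose that all tiles of a cell are nonempty, all its links are light, and no signaling error or identifier tie occurs. Then Algorithm 1 implements (9) and (10) in that cell. The communication in an epoch lasts $\lesssim dL^2$ blocks and uses $\lesssim dL$ activations per tile on average.*

*Proof:* See Appendix D. ∎

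## V. Regret Analysis

We begin with the limit that applies to every learner.

**Theorem 1.** *Consider a Poisson network of restless or rested systems with $\alpha>2$, $N_0>0$, and $\kappa>1$. There is a constant $c>0$ such that every centralized policy satisfies*

$$
\mathcal R(K)\ge cK^{\alpha/(2\alpha-2)}\qquad\text{for all }K\ge1.
$$

*If the policy uses block or classical ALOHA with one common parameter in each block, however that parameter is selected, then $\mathcal R(K)\ge cK$.*

*Proof:* See Appendix E. ∎

The proof hides a small change in a controller's interference at many distant actuators. Perturbing all outgoing effects of a unit together is also used in the linear model of [6]. Theorem 1 does not conflict with square-root bounds against the best common ALOHA parameter, since the benchmarks differ.

**Theorem 2.** *Consider the same network with $\alpha>2$, $N_0>0$, and $\kappa\ge1$. For every $\zeta>0$, there is a $\delta>0$ for which the decentralized Algorithm 1 satisfies*

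$$
\mathcal R(K)=\begin{cases}O\big(K^{\alpha/(2\alpha-2)+\zeta}\big),&\alpha\ge3,\\[2pt]O\big(K^{(6-\alpha)/4+\zeta}\big),&2<\alpha<3.\end{cases}
$$

*For $2<\alpha<3$, a centralized variant satisfies $\mathcal R(K)=O(K^{\alpha/(2\alpha-2)+\zeta})$.*

*Proof:* See Appendix F. ∎

A central learner can simulate any decentralized policy. Hence, for $\kappa>1$, the smallest achievable regret is

$$
K^{\frac{\alpha}{2\alpha-2}+o(1)}
$$

over centralized policies when $\alpha>2$, and over decentralized policies when $\alpha\ge3$.

## VI. Discussion

The table lists the proved regret exponents for $\kappa>1$.

| $\alpha$ | Lower bound | Centralized policy | Algorithm 1 |
|---|---|---|---|
| 2.5 | 5/6 | 5/6 | 7/8 |
| 3 | 3/4 | 3/4 | 3/4 |
| 4 | 2/3 | 2/3 | 2/3 |
| 6 | 3/5 | 3/5 | 3/5 |

The exponent has a simple interpretation. A controller costs the actuators at distance about $R$ a total reward of order $R^{2-\alpha}$. Their acknowledgments carry only about $R^{2-2\alpha}$ nats per block about this cost. Effects beyond $R=K^{1/(2\alpha-2)}$ therefore remain unknown, giving a loss of order $KR^{2-\alpha}$.

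For $\alpha\ge3$, coordination fits within the same budget. Cells of side $L=1/\varepsilon$ lose about $\varepsilon$ per link at their boundaries. Learning $d$ coefficients per link takes $d/\varepsilon^2$ blocks and costs regret $d/\varepsilon$. Collecting those coefficients takes $dL^2$ blocks and costs $dL$ per link, which are the same two quantities. For $\alpha<3$, the cells must be larger and this balance fails.

The results concern exponents, and Algorithm 1 is not a practical protocol: its overheads are large and (9) is solved by exhaustive search. The objective is the total reward, with no fairness constraint. Neither the policies nor the benchmark adapt access within a block. The lower bound uses worst-case shadowing, so it does not determine the optimal rate for $\kappa=1$ or for independently drawn shadowing.

## VII. Conclusion

We determined the minimax regret exponent for centralized learning of channel access in Poisson control networks with positive noise and unknown bounded shadowing. For $\alpha\ge3$, synchronized controllers that know their own positions attain it from private acknowledgments. The optimal decentralized exponent for $2<\alpha<3$ remains open, as does the need for position information.

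## Appendix A: Proof of Proposition 1

Write $G(p)=\sum_{S\subseteq\{1,\dots,T\}}G_S\prod_{\tau\in S}p_\tau$. Expanding the probability of each success pattern gives $\sum_S|G_S|\le3^T$. By (1),

$$
\prod_{\tau\in S}p_{i\tau}=\mathbf 1\{S\subseteq X_i\}\,\sigma_i^{|S|}\prod_{j\ne i}(1-a_{ij})^{|S\cap X_j|}.
$$

The product of the factors outside $\mathcal N_i$ averages to a constant in $[0,1]$. Each remaining factor equals

$$
1+\sum_x\mathbf 1\{X_j=x\}\big[(1-a_{ij})^{|S\cap x|}-1\big],
$$

and the bracket has absolute value at most $b_{ij}$. Multiplying out proves the expansion.

For a light link, $\Sigma:=\sum_\nu c_\nu^\rho\le6^T\Lambda_i\le6^TH$. Since $c_{k+1}^\rho\le\Sigma/(k+1)$,

$$
t(k)\le c_{k+1}^{1-\rho}\,\Sigma\le\Sigma^{1/\rho}(1+k)^{1-\alpha/2+\delta}\lesssim(1+k)^{1-\alpha/2}.\qquad\blacksquare
$$

## Appendix B: Proof of Proposition 2

Put $\beta=2/(\alpha-2)$. Choose $1\le\Gamma\lesssim1$ with $t(k)\le\Gamma(1+k)^{-1/\beta}$ for $0\le k\le d$.

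Define a vector $F_k(X)$ with leading coordinates $\sqrt{c_\nu t(0)}\,\varphi_\nu(X)$ for $\nu\le k$, and tail coordinates $\sqrt{c_\nu t(k)}\,\varphi_\nu(X)$ for $\nu>k$. These two parts have norms at most $\Gamma$ and $t(k)$. Cauchy–Schwarz gives

$$
B_i(X,w)\le\sqrt2\,\Big\|F_k(X)-\sum_lw_lF_k(X^l)\Big\|.\tag{11}
$$

*Proof of (6).* Fix $y\in[\varepsilon,1]$ and let $k=\lfloor y^{-\beta}\rfloor\le d$, so that $t(k)\le\Gamma y$. Set

$$
\chi=\min\{1,y/\mu\},\qquad z_u=\frac{\sqrt\chi}{2\Gamma y}F_k(X^u).
$$

Call $u$ *bad* if $\psi_{i,u-1}(X^u)>4\Gamma y$. Let $V_u=I+\sum_lz_lz_l^\top$, summed over bad $l<u$. The ridge regression identity states that

$$
z_u^\top V_u^{-1}z_u=\min_w\Big[\big\|z_u-\sum_lw_lz_l\big\|^2+\|w\|^2\Big],
$$

with the same range of $l$. If this quantity is at most $\chi$, then (11) gives $\psi_{i,u-1}(X^u)\le2\sqrt2\,\Gamma y+y\le4\Gamma y$. Every bad index therefore multiplies $\det V_u$ by more than $1+\chi\ge e^{\chi/2}$.

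The leading and tail parts of $z_u$ have squared norms at most $\varepsilon^{-2}$ and $\chi/4$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. If there are $r$ bad indices, it follows that

$$
e^{r\chi/2}\le(1+J\varepsilon^{-2})^k\,e^{r\chi/4}.
$$

Thus $r\lesssim k/\chi=\max\{k,k\mu/y\}$. Now $k\mu\le J\varepsilon$ and $ky\le y^{1-\beta}\le\max\{1,\varepsilon d\}\le J\varepsilon$. Hence $r\lesssim J\varepsilon/y$.

Each uncertainty $\psi$ is at most $\Gamma$, so

$$
\psi\le4\Gamma\varepsilon+\sum_{y\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots,1\}}8\Gamma y\,\mathbf 1\{\psi>4\Gamma y\}.
$$

Summing over $u$ proves (6).

*Proof of (7).* Form the matrix with rows $F_d(X^u)$. Let $\Pi_i$ project onto the span of its $d$ leading columns and the $d$ leading left singular vectors of its tail block. If fewer are available, take all of them.

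The tail block has squared Frobenius norm at most $J\Gamma^2\varepsilon^2$. Its remaining squared singular values are therefore at most $J\Gamma^2\varepsilon^2/d=\Gamma^2\varepsilon\mu$. The vector $w-\Pi_iw$ is orthogonal to all the chosen vectors. By the inequality behind (11),

$$
B_i(X,\Pi_iw)\le B_i(X,w)+\Gamma\sqrt{2\varepsilon\mu}\,\|w\|\le B_i(X,w)+\mu\|w\|^2+\Gamma^2\varepsilon.
$$

Let $w$ be the minimizer defining $\psi_{i,J}(X)$, and put $w_i(X)=\Pi_iw$. Since $\|\Pi_iw\|\le\|w\|$, (7) follows. ∎

## Appendix C: Proof of Proposition 3

Set

$$
a=H^{-\alpha-1},\qquad q=H^{-\alpha-3},\qquad r_g=H^{2(\alpha+3)/(\alpha-2)},\qquad h=\lceil H^{4\alpha+10}\rceil.
$$

Divide the tiles periodically into $\lesssim1$ classes, with tiles of one class more than $3r_g$ apart. The classes take turns, and each turn has two intervals of $h$ blocks.

During an active tile's turn, links within distance $r_g$ of it are silent, with two exceptions. Its beeping links transmit in the first slot of every block of the second interval. All other links of the tile and its four neighbors are *listeners*. In both intervals, they transmit in the first slot of each block independently with probability $q$.

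Consider a light listener $i$. For large $K$, each beeping link $j$ of the tile has $a_{ij}\ge a$. By (5), the links outside the silent zone have $\sum_ja_{ij}\le a/10$. The other listeners contribute at most $q\sum_ja_{ij}\le a/10$ in expectation.

Given the past, the probability that $i$ transmits and succeeds thus lies in $[q\sigma_i(1-a/5),\,q\sigma_i]$ when there is no beep. It is at most $q\sigma_i(1-a)$ when there is one.

Since $\sigma_i$ is bounded below and $h(qa)^2\ge H^2$, Azuma's inequality shows that both success counts are within $hq\sigma_ia/20$ of their sums of conditional means, except with probability at most $e^{-H}$. The listener declares a beep if its second count is less than $1-a/2$ times its first. This decision is correct whenever both deviation bounds hold. A beeping link already knows the answer. ∎

## Appendix D: Proof of Proposition 4

*Correctness.* The objective in (9) is a sum over links. The term of link $i$ involves only the patterns on $\mathcal N_i$. As a function, it is determined by the files and earlier list entries of those links. Every term involving a link of a square $P$ therefore depends only on $P$ and its halo.

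Fix the patterns outside $P$ at their values in the lexicographically first global maximizer. The restriction of that maximizer to $P$ is the lexicographically first maximizer of the remaining problem. Otherwise, replacing it would give a better or an earlier global maximizer.

The same argument applies to earlier epochs, because their cells are nested in the current cell and their values of $D$ are no larger. By induction over epochs and over $u$, the head of $P$ can compute every list in $P$ from the files in $P$ and the files and lists in its halo.

A parent's square and halo contain each child's halo, so the parent has the data it must send. The head of a smallest square also has the data that determine $\Pi_i$ for each of its links.

*Cost.* By pipelining, $b$ words travel along a path of $\ell$ tiles in $\lesssim b+\ell$ blocks, using $\lesssim b\ell$ tile activations. There are $\lesssim1$ epochs, so a file has $\lesssim d$ words and a list has $\lesssim J$ words. Note that $JD=dL$.

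A smallest square serves its $\lesssim D^2$ links one after another. Each exchanges $\lesssim J$ words over $\lesssim D$ tiles. This takes $\lesssim JD^2\le dL^2$ blocks and $\lesssim JD=dL$ activations per tile.

A square of side $\ell$ sends $\lesssim d\ell^2$ words to its parent. Its halo has at most $24\ell D$ tiles, so it receives $\lesssim J\ell D$ words. Both amounts are $\lesssim dL\ell$, and the route has $\lesssim\ell$ tiles inside the parent's square. All parents of one size work in parallel, serving their four children in turn. Each level thus takes $\lesssim dL^2$ blocks and $\lesssim dL$ activations per tile. There are $\lesssim1$ levels. ∎

## Appendix E: Proof of Theorem 1

Constants in this appendix do not depend on $K$, $W$, the policy, or the distance $R\ge1$ chosen at the end. Put

$$
\sigma=e^{-\gamma N_0r_0^\alpha}<1,\qquad G_1=G(\sigma/2,\dots,\sigma/2)>0.
$$

Choose $k_0\ge1$ such that

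$$
kT(1+\gamma)^{1-k}<G_1/2\qquad\text{for all }k>k_0,\tag{12}
$$

and set $M=Tk_0+1$.

*Step 1: Clusters.* Consider the sites $z\in4\ell_0\mathbb Z^2$ whose discs of radius $\ell_0\ge3r_0$ lie in the window. A site hosts a *cluster* if its disc contains exactly $M$ controllers, all within a small fixed distance of $z$, with actuators within that distance of $z+(r_0,0)$.

Define *nominal* mean gains by pure path loss after moving each cluster's controllers and actuators to those two points. If the small distance is chosen suitably, these gains are realized at the true positions by shadowing in $[\kappa^{-1/2},\kappa^{1/2}]$, with $g_{ii}=1$. The members of a cluster are then interchangeable. Write $U_0$ for the nominal total reward.

Call a cluster *good* if its members $i$ satisfy

$$
\sum_{j\text{ outside the cluster}}(a_{ij}+a_{ji})\le\frac{G_1}{4T}
$$

under the nominal gains. Given that the site hosts a cluster, this sum has mean $O(\ell_0^{2-\alpha})$. Fix $\ell_0$ large. By Markov's inequality, each site hosts a good cluster with probability bounded away from zero.

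For each good cluster $z$, choose a *loud* member $\omega_z$ uniformly and independently. Multiply by $\sqrt\kappa$ its gains to the actuators of all good clusters whose sites are at distance at least $R$. The resulting shadowing is admissible, and its total reward satisfies $U_\omega\le U_0$.

*Step 2: The optimum is unchanged.* Take a nominally optimal schedule with the fewest transmissions. Suppose that $k>k_0$ members of a cluster transmit in one slot. They have a common success probability $p$ in that slot. Their rewards are affine in $p$, with nonnegative slopes.

Keep only the member with the largest slope in that slot. Its success probability becomes $(1+\gamma)^{k-1}p\ge kp$, so the cluster loses no reward. No outside link loses reward either. This contradicts minimality.

Hence at most $Tk_0$ members of each cluster ever transmit, and one is idle. Permute the members so that the loud one is idle. This shows that $U_\omega^*=U_0^*$, and therefore

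$$
U_\omega^*-U_\omega(X)=[U_0^*-U_0(X)]+[U_0(X)-U_\omega(X)].\tag{13}
$$

*Step 3: Unserved clusters.* Call a good cluster *served* by $X$ if its nominal reward is at least $G_1/2$. In every unserved good cluster, let one member transmit in all slots and silence the others. Each such cluster now earns at least $G_1$. By (3), it costs the unmodified links at most $G_1/4$. Thus

$$
U_0^*-U_0(X)\ge\frac{G_1}{4}\,\#\{\text{unserved good clusters}\}.\tag{14}
$$

Under either ALOHA protocol with a common parameter, with probability at least $2^{-MT}$ all members of a cluster are silent throughout the block or all transmit throughout it. By (12), the cluster is unserved in both cases. Applying (14) with the nominal shadowing proves the linear bound in the theorem.

*Step 4: Served clusters.* A served cluster has a member with nominal reward at least $G_1/(2M)$. Block controllability is a union of events of the form "all slots of $S$ succeed," with $|S|=v$. One of these events has probability at least $2^{-T}G_1/(2M)$. Since every success probability is at most $\sigma$, exactly the slots of $S$ succeed with probability at least

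$$
c_1=(1-\sigma)^T2^{-T}G_1/(2M).
$$

On that event, losing any slot $\tau\in S$ destroys controllability. Hence $p_\tau\,\partial G/\partial p_\tau\ge c_1$. Select such a *key member* and *key slot* by a fixed rule depending only on $\Phi$ and $X$. The key member transmits in the key slot.

Partition the plane into boxes of side $BR$, where $B$ is a constant. Two served clusters are *partners* if their sites lie in one box, are at least $R$ apart, and have the same key slot. A served cluster is *exposed* if it has at least $R^2$ partners.

At most $C_0R^2$ sites lie within distance $R$ of a site. Each box therefore contains at most $T(C_0+1)R^2$ served clusters that are not exposed. Good clusters have positive density, so we can fix $B$ large enough that, for any random schedule and all large $W$,

$$
\mathbb E\,\#\{\text{good clusters that are unserved or exposed}\}\ge c_2W^2.\tag{15}
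$$

Each partner with a loud key member multiplies a cluster's key success probability by at most $1-c_3R^{-\alpha}$. A cluster has $O(R^2)$ partners and $R^{2-\alpha}\le1$, so these relative losses add up to within a constant factor. Using multilinearity and monotonicity of $G$, and summing over pairs of partners, we get

$$
U_0(X)-U_\omega(X)\ge c_4R^{2-\alpha}\,\#\{\text{exposed clusters with a loud key member}\}.\tag{16}
$$

*Step 5: The loud member cannot be identified.* Fix $\Phi$ and change one coordinate $\omega_z$. This affects only actuators of good clusters at distances $r\ge R$. In any slot, the two success probabilities $p,p'\le\sigma$ of such an actuator either both vanish or satisfy $|\log(p/p')|\le Cr^{-\alpha}$. In the latter case, their Bernoulli divergence is at most

$$
\frac{(p-p')^2}{p'(1-p')}\le Cr^{-2\alpha}.
$$

Summing over the lattice and applying the chain rule, the divergence between the full histories is at most $CKR^{2-2\alpha}$. By Pinsker's inequality and convexity, the law of the history given $\omega_z$ is within total variation $\vartheta=C\sqrt{KR^{2-2\alpha}}$ of its law averaged over $\omega$. Consequently, in every block,

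$$
\mathbb P(z\text{ is exposed with a loud key member}\mid\Phi)\ge\frac1M\,\mathbb P(z\text{ is exposed}\mid\Phi)-\vartheta.
$$

Together with (13)–(16), this bounds the expected loss in every block below by

$$
c_5R^{2-\alpha}W^2\,(c_2/M-C\vartheta).
$$

Take $R=(AK)^{1/(2\alpha-2)}$, with the constant $A$ large enough that $C\vartheta\le c_2/(2M)$. The supremum over shadowing is at least the average over $\omega$. Summing over the $K$ blocks gives $\mathcal R(K)\ge cK^{\alpha/(2\alpha-2)}$. ∎

## Appendix F: Proof of Theorem 2

The parameters (8) satisfy $J\ge\max\{d,1/\varepsilon\}$ and

$$
L^{-\min\{1,\alpha-2\}}\le\varepsilon,\qquad
\frac1n\le\frac{\varepsilon^2}{d},\qquad
\frac{L^{4-2\alpha}}{m}\le\frac{\varepsilon^2}{d},\qquad
\mathbf 1\{D<L\}\,D^{4-2\alpha}\le\frac{\varepsilon^2}{d}.\tag{17}
$$

The first two inequalities are immediate. The third follows from $J\le L^2$ and $L^{2-\alpha}\le\varepsilon$. For the fourth, $D<L$ implies $D=d$ and $\alpha>3$, so $d^{5-2\alpha}\le d^{2-\alpha}\le\varepsilon^2$.

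The regret of each block is nonnegative, so we may run the protocol through the first epoch with $n\ge K$. Call its cells *final*. Throughout, $n=O(K)$ and all parameters are at most $K^{O(1)}$.

For a cell $Q$, let $U_Q$ be its total reward when all outside links are silent. Let $U_Q^*$ be the maximum of $U_Q$, and put $\Delta_Q=U_Q^*-U_Q$. Removing interference increases rewards, so the optimum of a union of cells is at most the sum of their optima. It therefore suffices to compare the reward earned in each final cell with that cell's optimum.

*Step 1: Exceptional events.* Let $R_*=K^{c_*}$, where $c_*$ is a sufficiently large constant depending on $\alpha$. Then $R_*/4$ exceeds every cell diameter and silent-zone radius, and $R_*^{2-\alpha}\le K^{-1}$. Call a final cell *regular* if all tiles within distance $R_*$ of it lie in the window, are nonempty, and contain only light links.

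By the probability generating functional of the PPP, for every fixed $k\ge1$ the Palm expectation satisfies

$$
\mathbb E\Lambda_i^k\le\exp\Big(\lambda\int_{\mathbb R^2}\big[(1+C(1+|x|)^{-\alpha\rho})^k-1\big]\,dx\Big)<\infty,
$$

because $\alpha\rho>2$. A tile inside the window is empty with probability $e^{-\lambda H^2}$. Markov's inequality and Campbell's formula show that a final cell away from the window boundary is irregular with probability smaller than any power of $1/K$.

A cell loses at most its number of links in each block. By Cauchy–Schwarz, these irregular cells contribute $O(1)$ to (2). The $O(W)$ final cells near the boundary contribute nothing in the limit.

Now fix $\Phi$, any admissible $g$, and a regular final cell. All cells considered below lie in it, unless stated otherwise. Let $\mathcal G$ be the event that no signaling error or identifier tie occurs within distance $R_*$ of it. By Proposition 3, $\mathbb P(\mathcal G^c)\le K^{O(1)}2^{-H}$, so the regret on $\mathcal G^c$ is negligible. Write $\mathbb E'Z=\mathbb E[Z\mathbf 1_{\mathcal G}]$.

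By (4), a cell has $|Q|\lesssim L^2$ links. Summing (5) over layers of tiles gives

$$
\partial_Q:=\sum_{i\in Q}\sum_{j\notin Q}b_{ij}\lesssim L\sum_{k=0}^L(1+k)^{2-\alpha}\lesssim\varepsilon L^2.\tag{18}
$$

By (3), a cell playing $X$ earns at least $U_Q(X)-\partial_Q$, whatever happens outside it.

*Step 2: Prediction error.* Let $\hat U_Q=\sum_{i\in Q}\hat f_i$. We show that on $\mathcal G$, simultaneously for all $X$,

$$
|\hat U_Q(X)-U_Q(X)|\le3\Psi_J(X)+\Xi_Q,\qquad\Xi_Q\ge0,\quad\mathbb E'\Xi_Q\lesssim\varepsilon L^2.\tag{19}
$$

Condition on the history just before this epoch's seeds are drawn. Associate an independent uniform seed with every cell of the network, using the one drawn by its head whenever the head is unique. In *ideal play*, each link follows the list it holds using its cell's seed. On $\mathcal G$, actual and ideal play agree within distance $R_*/2$ of $Q$.

Let $h_i(X)$ be the mean reward of link $i$ in the following experiment. The links of $\mathcal N_i$ play $X$, and the rest of $Q$ is silent. Each other cell of the same color plays an independent uniform entry from $1,\dots,J$ of its lists. All remaining cells play entry $0$.

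Proposition 1 applies to $h_i$. Also, (3), (5), (17), and (18) give

$$
\max_X\Big|\sum_{i\in Q}h_i(X)-U_Q(X)\Big|\lesssim\varepsilon L^2.\tag{20}
$$

Write $Y_{iu}=h_i(X^u)+e_{iu}+\xi_{iu}$, where $\xi_{iu}$ is the deviation from the conditional mean given all schedules of the measurement stage. On $\mathcal G$, the term $e_{iu}$ has three parts.

- The links in $Q\setminus\mathcal N_i$ contribute $\lesssim\mathbf 1\{D<L\}D^{2-\alpha}$.
- Departures from ideal play contribute $\lesssim K^{-1}$.
- The other cells of the same color cause fluctuations under ideal play. They are at least $L$ tiles away, so they change the reward by $\lesssim L^{2-\alpha}$. Given the seed of $Q$, their joint choices at the $m$ plays of $X^u$ are pairwise independent and have the law used in $h_i$. This part has mean zero and variance $\lesssim L^{4-2\alpha}/m$.

By (17), $\mathbb E'e_{iu}^2\lesssim\varepsilon^2/d$, and hence $\mathbb E'\|e_i\|^2/\mu\lesssim\varepsilon$. For every $X$,

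$$
|\langle w_i(X),e_i\rangle|\le\mu\|w_i(X)\|^2+\frac{\|e_i\|^2}{4\mu}.\tag{21}
$$

The rounding error $\tilde Y_i-\Pi_iY_i$ is smaller than any power of $1/K$, and we absorb it into $e_i$.

Next, condition on the history at the start of measurement. The weights and schedules are then fixed, and the outcomes are independent across links and blocks. For a schedule $X$ and signs $\varsigma_i\in\{\pm1\}$, put

$$
Z(X,\varsigma)=\sum_{i\in Q}\big[\varsigma_i\langle w_i(X),\xi_i\rangle-\mu\|w_i(X)\|^2\big].
$$

Hoeffding's lemma gives $\mathbb Ee^{8m\mu Z(X,\varsigma)}\le1$. There are $2^{(T+1)|Q|}$ pairs $(X,\varsigma)$, so Jensen's inequality yields

$$
\mathbb E'\max\Big\{0,\max_{X,\varsigma}Z(X,\varsigma)\Big\}\le\frac{\log(1+2^{(T+1)|Q|})}{8m\mu}\lesssim\frac{L^2d}{n\varepsilon}\le\varepsilon L^2.\tag{22}
$$

Since $w_i(X)$ lies in the range of $\Pi_i$, Proposition 1 gives

$$
|\hat f_i(X)-h_i(X)|\le B_i(X,w_i(X))+|\langle w_i(X),e_i\rangle|+|\langle w_i(X),\xi_i\rangle|.
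$$

Summing over $i$ and applying (7) and (20)–(22) proves (19).

*Step 3: The selected schedules are nearly optimal.* Let $E_Q$ be the least nonnegative number such that

$$
|\hat U_Q(X)-U_Q(X)|\le\tfrac12\Delta_Q(X)+E_Q\qquad\text{for all }X.
$$

Define $\tilde E_Q$ in the same way for $\tilde U$.

Let $P$ range over the previous epoch's cells in $Q$. We have $0\le\sum_PU_P-U_Q\le\sum_P\partial_P$, and hence $\sum_P\Delta_P\le\Delta_Q+\sum_P\partial_P$. Therefore,

$$
\tilde E_Q\le\sum_P(E_P+2\partial_P).\tag{23}
$$

Put $\bar\Delta=J^{-1}\sum_{u=1}^J\Delta_Q(X^u)$ and $\bar\Psi=J^{-1}\sum_{u=1}^J\Psi_{u-1}(X^u)$. By (6), $\bar\Psi\lesssim\varepsilon L^2$. By (9) and monotonicity of the uncertainty, every $X$ and $u\ge1$ satisfy

$$
\tilde U(X)+24\Psi_J(X)\le\tilde U(X^u)+24\Psi_{u-1}(X^u).
$$

Averaging over $u$ and using the definition of $\tilde E_Q$, we obtain

$$
\tfrac12\bar\Delta+24\Psi_J(X)\le\tfrac32\Delta_Q(X)+2\tilde E_Q+24\bar\Psi.\tag{24}
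$$

Substituting (24) into (19) gives

$$
E_Q\le\tfrac14\tilde E_Q+3\bar\Psi+\Xi_Q.\tag{25}
$$

In the first epoch, $\tilde E_Q\le|Q|$. By (23) and (25), the inherited error per tile shrinks by a factor of four in each epoch, while the new error per tile is $\lesssim\varepsilon$. Since $\varepsilon$ shrinks only by a factor of two, summing the geometric series gives

$$
\mathbb E'E_Q+\mathbb E'\tilde E_Q\lesssim\varepsilon L^2,
$$

uniformly over epochs.

Taking an optimal $X$ in (24) gives $\bar\Delta\le4\tilde E_Q+48\bar\Psi$. Comparing $X^0$ with an optimal schedule gives $\Delta_Q(X^0)\le4\tilde E_Q$. Thus

$$
\mathbb E'\big[\bar\Delta+\Delta_Q(X^0)\big]\lesssim\varepsilon L^2.\tag{26}
$$

*Step 4: Total regret.* By (18) and (26), the measurement stage costs $\lesssim n\varepsilon$ per tile.

Communication lasts $\lesssim n$ blocks by Proposition 4. Playing the previous $X^0$ throughout that time would cost $\lesssim n\varepsilon$ per tile, by (18) and (26) for the previous epoch. In the first epoch, including the ranking stage, this bound is trivial.

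Each block in which a link departs from that schedule costs a further $1+\sum_ib_{ij}\lesssim1$. One tile activation causes $\lesssim1$ such departures, all within distance $\lesssim1$. The timetable is the same in every cell, so Proposition 4 bounds their cost by $\lesssim dL\le n\varepsilon$ per tile.

These bounds are uniform in the shadowing. Summing over the epochs gives

$$
\mathcal R(K)\lesssim\max_s\,n_s\varepsilon_s,\qquad n_s=O(K).
$$

For $\alpha\ge3$, we have $n\asymp\varepsilon^{-(2\alpha-2)/(\alpha-2)}$, so $n\varepsilon\asymp n^{\alpha/(2\alpha-2)}$. For $2<\alpha<3$, we have $n\asymp\varepsilon^{-4/(\alpha-2)}$, so $n\varepsilon\asymp n^{(6-\alpha)/4}$. Choosing $\delta$ so that the hidden power of $H$ is $O(K^\zeta)$ proves the decentralized bounds.

Finally, a central learner needs no signaling. For $2<\alpha<3$, let it use the same $d$, with $J=d$, $n=d/\varepsilon^2$, and $m=n/J$. Let $L=D$ be the smallest power of two that is at least $d^{1/(\alpha-2)}$. These parameters satisfy $J\ge\max\{d,1/\varepsilon\}$ and (17), so Steps 1–3 and the measurement bound apply unchanged. Here $n\varepsilon\asymp n^{\alpha/(2\alpha-2)}$, which proves the last claim. ∎
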